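# The least attainable error of survey random forests with small end-nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Toth and McConville (2024) proposed a random forest for survey data that splits completely at random and weights each end-node separately. Their consistency theorem needs end-nodes that grow with the sample, while their algorithm uses a minimum node size of five at any practical sample size. We determine what can be achieved with these trees when the minimum size $k$ is fixed.

Suppose the response is bounded by one, the survey weights vary by a factor of at most $R$, and the population distribution of the predictors is unknown. However the estimate in each end-node is computed, a forest that adds up these estimates has worst-case root mean squared error at least
$$\left(\frac{\sqrt R-1}{\sqrt R+1}\right)^{2k-1}$$
under Poisson sampling. This holds for every sample size and number of trees. We construct a forest that attains the constant in the limit. We also prove that weighting end-nodes by their estimated population sizes gives consistency for every fixed $k$, whereas weighting Hájek means by a positive continuous function of their node variances does not. The two positive results assume at least two predictors with a joint density, a growing number of trees, and a design whose relative entropy from Poisson sampling is of smaller order than the sample size.

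**Key Words:** Chebyshev approximation; Informative sampling; Minimax error; Ratio estimator; Tree models.

## 1. Introduction

Regression trees began as a tool for survey analysts (Morgan and Sonquist, 1963). A random forest (Breiman, 2001) estimates $h(\mathbf x)=E[Y\mid \mathbf X=\mathbf x]$ by averaging many trees. The trees are usually grown until each end-node holds only a few observations, on the grounds that averaging will remove the resulting noise. Under an informative design, however, the natural end-node estimate is a ratio of two weighted sums, and averaging does not remove its bias.

Toth and Eltinge (2011) proved consistency of survey-weighted trees with growing end-nodes. Toth and McConville (2024) extended this to a forest that needs no bootstrap. Its splits use only the predictor values, and its weights are attached to end-nodes instead of whole trees. Their Condition 6 requires end-nodes of size much larger than $\sqrt n$. Their algorithm, on the other hand, sets the minimum size to five whenever $n<6\times10^7$. It is therefore natural to ask how much of their theorem survives at a fixed node size, and whether end-node weights make an essential difference there.

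Existing results on small end-nodes concern independent, identically distributed (i.i.d.) data. Lin and Jeon (2006) give an error bound from below of order $(\log n)^{-(d-1)}$ for forests whose splits ignore the response, where $d$ is the number of predictors. Chetverikov, Shaikh and Wilhelm (2026) prove inconsistency for adaptive forests, focusing on $d=1$. These obstacles come from variance. For $d\ge2$, Arnould, Boyer and Scornet (2023) show that fully grown median forests are consistent when the predictors are uniform and $h$ is smooth. The survey forests of Nalenz, Rodemann and Augustin (2024) and of Zou, Matabuena and Kosorok (2025) use the weights when growing the trees, and so lie outside the class studied here.

In this article, we find the exact worst-case limiting error of forests that add up estimates computed separately in their end-nodes. We do the same when each term of the sum may use $s$ end-nodes jointly. The error is positive for every $s$, so no correction of bounded order gives consistency. We then show that one choice of end-node weights does give consistency, with no smoothness assumption on $h$ or on the predictor density.

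Several of the ideas used are old. The contrast between separate and combined ratio estimators is classical (Cochran, 1977). Pooling end-nodes before dividing is the aggregation rule of kernel forests (Scornet, 2016), and Athey, Tibshirani and Wager (2019) pool for the reason that averaging cannot remove bias. The link between bias and polynomial approximation comes from Halmos (1946) and Lepski, Nemirovski and Spokoiny (1999). Exponentially small bias has been obtained in related weighting problems by Ma, Zhu, Jiao and Wainwright (2021) and by Cardoso, Samsonov, Thin, Moulines and Olsson (2022). Our contribution is the exact constant for forests, together with the proof that it can be attained, and also circumvented, under dependent informative sampling.

Section 2 gives the setting. Section 3 states the main results. Section 4 applies the same viewpoint to forests of Hájek means. All propositions are proved in the Appendix.

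## 2. Tree models with small end-nodes

The $\nu$-th population consists of $N_\nu$ independent draws $(\mathbf X_i,Y_i,W_i)$ from a fixed super-population model $\xi$. Here $W_i$ is a relative survey weight, and unit $i$ has nominal inclusion probability $\pi_i=f_\nu/W_i$, where $0<f_\nu\le1$. The dependence between $W$ and $(\mathbf X,Y)$ is arbitrary. The analyst sees $(\mathbf x_i,y_i,w_i)$ for the $n$ sampled units and has no predictor values for the others.

Let $p_\nu^0$ be Poisson sampling with probabilities $\pi_i$, and let $n_\nu=N_\nu f_\nu E_\xi[W^{-1}]$ be its expected sample size. The actual design $p_\nu$ may depend on all population values. Fix $R>1$.

**Condition 1:** $\mathbf X$ has a density on $[0,1]^d$, $|Y|\le1$ and $1\le W\le R$.

**Condition 2:** $n_\nu\to\infty$.

**Condition 3:** $E_\xi\sum_S p_\nu(S)\log\{p_\nu(S)/p_\nu^0(S)\}=o(n_\nu)$.

Condition 3 allows fixed sample sizes and fine stratification. For example, form $H_\nu=o(n_\nu)$ strata in any way, and condition $p_\nu^0$ on every stratum sample size taking its most probable value. This gives stratified rejective sampling, or stratified simple random sampling if $W$ is constant within strata. A count with mean $\lambda$ has entropy at most $1+\log(1+\lambda)$, and entropy bounds minus the logarithm of the largest probability. By concavity, the left side of Condition 3 is at most $H_\nu\{1+\log(1+n_\nu/H_\nu)\}=o(n_\nu)$.

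Trees are grown as in Toth and McConville (2024), with a fixed minimum size $k\ge1$.

**Figure 2.1 Growing one random tree.**

> 1. A node with $m<2k$ observations is an end-node.
> 2. Otherwise draw $l$ uniformly from $\{1,\dots,d\}$ and, independently, $r$ uniformly from $\{k,\dots,m-k\}$.
> 3. Cut variable $l$ at its $r$-th smallest value in the node, sending that observation to the left.
> 4. Repeat in both children.

Every end-node then holds at most $K=2k-1$ observations. We measure the error of an estimator $\mathcal F$ by
$$\operatorname{err}_\nu(\mathcal F)=\Big[E\int\{\mathcal F(\mathbf x)-h(\mathbf x)\}^2\,d\xi(\mathbf x)\Big]^{1/2},$$
where the expectation covers the population, the design and the trees. Consistency means $\operatorname{err}_\nu(\mathcal F)\to0$. Ratios with denominator zero are set to zero.

Under Poisson sampling, given $n$, the observations are i.i.d. from the sample distribution $dQ=W^{-1}d\xi/E_\xi[W^{-1}]$ (Pfeffermann, Krieger and Rinott, 1998). We have
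$$h(\mathbf x)=\frac{E_Q[WY\mid\mathbf x]}{E_Q[W\mid\mathbf x]},\qquad \xi\le RQ. \tag{2.1}$$

## 3. Forest models with small end-nodes

### 3.1 The order of a forest

Grow $M$ trees, independently given the sample. Let $L_j(\mathbf x)$ be the set of sampled units in the end-node of tree $j$ that contains $\mathbf x$.

We say that $\mathcal F$ has *order $s$* if $\mathcal F(\mathbf x)$ is a sum of terms, one for each set of at most $s$ trees. Each term may be any measurable function of

- the point $\mathbf x$, the predictor values of the whole sample, and the splits of all the trees;
- the pairs $(y_i,w_i)$ for units in the end-nodes $L_j(\mathbf x)$ of the trees in its set.

These functions may also depend on $N_\nu$, $f_\nu$, $R$ and $k$.

Any average of end-node estimates has order one. This covers Hájek means, jackknifed ratios, trimmed weights and regressions fitted within nodes. The estimates need not be linear in $y$ or lie in $[-1,1]$.

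### 3.2 The least attainable error

Put $\rho=(\sqrt R-1)/(\sqrt R+1)$.

**Proposition 3.1.** *Let $d,k,s\ge1$ and $\varepsilon>0$. There is a finite set $\Xi$ of models satisfying Condition 1 such that, under Poisson sampling,*
$$\max_{\xi\in\Xi}\operatorname{err}_\nu(\mathcal F)\ge(1-\varepsilon)\rho^{sK}$$
*for every $N_\nu$, $f_\nu$ and $M$, and every forest $\mathcal F$ of order $s$. The same holds for any other partitions built from the sampled predictor values and independent randomization, provided each box holds at most $K$ sampled units.*

Since $\rho\to1$ as $R\to\infty$, without a bound on the spread of the weights no such forest has smaller worst-case error than the prediction $\mathcal F\equiv0$.

We now construct a forest that matches the bound. Define
$$b_i=\frac{w_i-1}{R-1},\qquad \zeta_i=\big(b_i,\ (1-b_i)y_i,\ b_iy_i\big),\qquad \eta(\mathbf x)=E_Q[\zeta\mid\mathbf x].$$
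If $\eta(\mathbf x)=(p,u,v)$, then $|u|\le1-p$ and $|v|\le p$, and (2.1) becomes
$$h(\mathbf x)=\frac{u+Rv}{t(p)},\qquad t(p)=1+(R-1)p. \tag{3.1}$$
Let $\kappa=sK$ and let $T_j$ be the Chebyshev polynomial of degree $j$. With $z=1-2p$, set
$$e(p)=\rho^\kappa\,\frac{T_{\kappa+1}(z)-2\rho T_\kappa(z)+\rho^2T_{\kappa-1}(z)}{1-2\rho z+\rho^2},\qquad \ell(p)=(1-p)e(0)-p\,e(1),$$
$$\Phi(p,u,v)=u\left\{\frac1{t(p)}-\frac{\ell(p)+e(p)}{2(1-p)}\right\}+v\left\{\frac R{t(p)}-\frac{\ell(p)-e(p)}{2p}\right\}. \tag{3.2}$$
Lemma 6.1 shows that $\Phi$ is a polynomial of total degree at most $\kappa$.

A monomial $g$ of degree at most $K$ in $(p,u,v)$ has a U-statistic in any node with $K$ units: evaluate its factors at the vectors $\zeta_i$ of distinct units, and average over all ordered choices of units. Let $\hat g(\mathbf x)$ be the mean of this statistic over the trees with $|L_j(\mathbf x)|=K$. Write each monomial of $\Phi$ as a product $g_1\cdots g_s$ of monomials of degree at most $K$, and replace it by $\hat g_1(\mathbf x)\cdots\hat g_s(\mathbf x)$. The result, $\mathcal F_s^*(\mathbf x)$, has order $s$.

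**Proposition 3.2.** *If $d\ge2$, $M\to\infty$ and Conditions 1 through 3 hold, then*
$$\limsup_{\nu\to\infty}\operatorname{err}_\nu(\mathcal F_s^*)\le\rho^{sK}.$$

Because $\Xi$ is finite, one of its members satisfies the inequality of Proposition 3.1 for infinitely many $\nu$. The two propositions therefore give our main result.

**Corollary 3.1.** *Let $d\ge2$, $M\to\infty$ and $N_\nu f_\nu\to\infty$. Then*
$$\inf_{\mathcal F\text{ of order }s}\ \sup\ \limsup_{\nu\to\infty}\operatorname{err}_\nu(\mathcal F)=\left(\frac{\sqrt R-1}{\sqrt R+1}\right)^{s(2k-1)},$$
*where the supremum is over models and design sequences satisfying Conditions 1 through 3.*

### 3.3 End-node weights that remove the error

The Hájek mean in tree $j$ is
$$\tilde\mu_j(\mathbf x)=\sum_{i\in L_j(\mathbf x)}w_iy_i\Big/\sum_{i\in L_j(\mathbf x)}w_i.$$
Give it a weight $\lambda_j(\mathbf x)$ proportional to the estimated population size of its end-node, with the weights summing to one. This yields the combined forest
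$$\mathcal F^c(\mathbf x)=\frac{\sum_{j=1}^M\sum_{i\in L_j(\mathbf x)}w_iy_i}{\sum_{j=1}^M\sum_{i\in L_j(\mathbf x)}w_i}. \tag{3.3}$$
Its denominator involves all the trees at once, which is how it escapes Proposition 3.1. It does not require knowledge of $R$.

**Proposition 3.3.** *If $d\ge2$, $M\to\infty$ and Conditions 1 through 3 hold, then $\operatorname{err}_\nu(\mathcal F^c)\to0$ for every fixed $k\ge1$.*

The term $o(n_\nu)$ in Condition 3 cannot be replaced by a small multiple of $n_\nu$. Let $W\equiv1$ and $f_\nu\le1/2$, and let $Y$ be a fair sign independent of $\mathbf X$. Draw another fair sign $\sigma$ and take a Poisson sample with probabilities $f_\nu(1+\varepsilon\sigma Y_i)$, where $0<\varepsilon<1$. The inclusion probabilities equal $f_\nu$. By convexity and the chi-square bound, the relative entropy is at most $2\varepsilon^2n_\nu$. Given $\sigma$, the data have the law of an equal probability Poisson sample from a model with $h\equiv\varepsilon\sigma$. Any estimator that is consistent under Poisson sampling therefore converges to $\varepsilon\sigma$ instead of $0$.

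## 4. Comparison with other weighted forests

Toth and McConville take $\lambda_j\propto(1+\tilde V_j)^{-1}$, where $\tilde V_j$ is the survey-weighted variance of $y$ in the end-node. They then subtract an estimated covariance. Write $\bar\mu=M^{-1}\sum_j\tilde\mu_j$ and $\mathcal F_w=\sum_j\lambda_j\tilde\mu_j$. Since $\sum_j(\lambda_j-M^{-1})(\tilde\mu_j-\bar\mu)=\mathcal F_w-\bar\mu$, their equation (3.8) reads
$$\mathcal F^{TM}=\bar\mu-\frac{\mathcal F_w-\bar\mu}{M-1}. \tag{4.1}$$
Their estimator thus lies within $2/(M-1)$ of a forest of order one.

For Hájek means, one simple model gives a lower bound that decreases only like $1/K$. Put
$$\beta=\frac{R-1}{2(R+2K-2)}.$$

**Proposition 4.1.** *Let $\mathbf X$ be uniform and $Y$ an independent fair sign. Let $W=1$ when $Y=1$, and $W=R$ when $Y=-1$. Under Poisson sampling with $n_\nu\to\infty$, the following hold.*

*(a) For any $M=M_\nu\ge2$, $\ \liminf\{\operatorname{err}_\nu(\mathcal F^{TM})+2/(M-1)\}\ge\beta$.*

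*(b) Let $\lambda_j\ge0$ sum to one and depend on the data in any way, but not on $\mathbf x$. If $\log M=o(n_\nu/\log n_\nu)$, then $\liminf\operatorname{err}_\nu(\mathcal F_w)\ge\beta$.*

*(c) Let $\lambda_j(\mathbf x)\propto g(\tilde V_j)$ sum to one, with $g$ positive and continuous on $[0,\infty)$. If the response is multiplied by a sufficiently small fixed $\delta>0$, then $\liminf\operatorname{err}_\nu(\mathcal F_w)\ge\delta\beta/2$ for any $M_\nu$.*

Part (b) and Proposition 3.3 show that moving weights from trees to end-nodes can turn an inconsistent forest into a consistent one. Part (c) shows that variance weights of the stated form do not achieve this.

**Table 4.1 Worst-case limiting error for $k=5$, $d\ge2$ and $M\to\infty$ under Conditions 1 through 3.**

| Forest | $R=4$ | $R=10$ | $R=25$ | $R=100$ |
|---|---|---|---|---|
| $\mathcal F^{TM}$ (lower bound) | 0.075 | 0.173 | 0.292 | 0.426 |
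| Best forest of order one | 0.00005 | 0.0028 | 0.026 | 0.164 |
| Combined forest $\mathcal F^c$ | 0 | 0 | 0 | 0 |

## 5. Conclusions

Under our conditions, the consistency theorem of Toth and McConville does not extend to a fixed node size through any change in the estimate computed within an end-node. The best such change leaves a worst-case error of exactly $\rho^{2k-1}$. Their idea of weighting end-nodes does allow the extension, if the weights are the estimated node sizes and the covariance correction is dropped.

The lower bound assumes that splits ignore the responses and weights, and that population counts for the nodes are unavailable. The positive results are asymptotic and do not cover categorical predictors or general cluster designs. The variance bound behind them decreases only logarithmically, so they should not be read as a recommendation of small nodes over well tuned larger ones.

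## Appendix

### Proofs and auxiliary results

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $d$, $k$ and $R$.

Define
$$\theta(p)=\frac{1-p-Rp}{t(p)}=\frac{\alpha}{t(p)}-\frac{R+1}{R-1},\qquad \alpha=\frac{2R}{R-1}.$$
This is the ratio (3.1) when, under $Q$, the pair $(Y,W)$ equals $(-1,R)$ with probability $p$ and $(1,1)$ otherwise. Part (a) below is Chebyshev's solution for the best approximation of a simple pole (see Achieser, 1956), which we rederive in our notation.

**Lemma 6.1.** *(a) There are points $p_0<\dots<p_{\kappa+1}$ in $[0,1]$ and positive $c_i$ summing to one such that $\sum_ic_i|\theta(p_i)-P(p_i)|\ge\rho^\kappa$ for every polynomial $P$ of degree at most $\kappa$.*

*(b) $\Phi$ is a polynomial of total degree at most $\kappa$. If $|u|\le1-p$ and $|v|\le p$, then $|\Phi(p,u,v)-(u+Rv)/t(p)|\le\rho^\kappa$.*

**Proof of Lemma 6.1.** We have $t(p)=\tfrac14(\sqrt R+1)^2(1-2\rho z+\rho^2)$. At the zero $z_0=(\rho+\rho^{-1})/2$ of this expression, $T_j(z_0)=(\rho^j+\rho^{-j})/2$. The numerator of $e$, including the factor $\rho^\kappa$, therefore equals $(1-\rho^2)^2/(2\rho)$ at $z_0$. Also,
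$$\frac{(\sqrt R+1)^2}{4}\cdot\frac{(1-\rho^2)^2}{2\rho}=\alpha .$$
By polynomial division, $P^*=\theta-e$ is a polynomial of degree at most $\kappa$.

For $z=\cos\phi$ and $\omega=\exp(\mathrm i\phi)$,
$$e(p)=\rho^\kappa\operatorname{Re}\Big\{\omega^\kappa\frac{\omega-\rho}{1-\rho\omega}\Big\}.$$
The expression in braces has modulus one. Its argument increases from $0$ to $(\kappa+1)\pi$ as $\phi$ goes from $0$ to $\pi$. Hence $|e|\le\rho^\kappa$, and $e(p_i)=(-1)^i\rho^\kappa$ at some points $0=p_0<\dots<p_{\kappa+1}=1$.

Take $c_i\propto\prod_{j\ne i}|p_i-p_j|^{-1}$. The divided difference of order $\kappa+1$ gives $\sum_i(-1)^ic_iP(p_i)=0$ whenever $\deg P\le\kappa$. Applying this to $P$ and $P^*$ yields $\sum_i(-1)^ic_i(\theta-P)(p_i)=\rho^\kappa$, which proves (a).

Since $(1-p)/t=(1+\theta)/2$ and $Rp/t=(1-\theta)/2$, the coefficients of $u$ and $v$ in (3.2) are
$$\frac{1+P^*-\ell}{2(1-p)}\qquad\text{and}\qquad\frac{1-P^*-\ell}{2p}.$$
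The numerators vanish at $p=1$ and $p=0$ respectively, so both coefficients are polynomials of degree at most $\kappa-1$. For $0<p<1$, the error in (b) is at most
$$\tfrac12|\ell+e|+\tfrac12|\ell-e|=\max(|\ell|,|e|)\le\rho^\kappa.$$
The endpoints follow by continuity. ∎

**Proof of Proposition 3.1.** We use models in which the sample size and sampled predictors carry no information about $h$. Choose a list $a_1,\dots,a_G$ made up of the points $p_i$, with $p_i$ appearing $G_i\ge1$ times, so that
$$\frac{G_i\,t(p_i)}{G\,\bar t}\ge(1-\varepsilon)c_i\quad\text{for all }i,\qquad \bar t=G^{-1}\sum_{g}t(a_g).$$
This is achieved by taking $G_i$ nearly proportional to $c_i/t(p_i)$.

Cut the cube into $G$ slabs of equal volume. For each permutation $\sigma$ of $\{1,\dots,G\}$, define $Q_\sigma$ as follows. The vector $\mathbf X$ is uniform. In slab $g$, the pair $(Y,W)$ is $(-1,R)$ with probability $a_{\sigma(g)}$ and $(1,1)$ otherwise. Let $d\xi_\sigma=W\,dQ_\sigma/\bar t$, and let $\Xi$ be the set of these models.

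The sample distribution of $\xi_\sigma$ is $Q_\sigma$. In slab $g$, its regression function is $\theta(a_{\sigma(g)})$ and its predictor density is $t(a_{\sigma(g)})/\bar t$. The sample size is binomial with parameters $N_\nu$ and $f_\nu/\bar t$. So the collection $\mathcal X$, consisting of the sample size, the sampled predictors and all partitions, has the same law for every $\sigma$.

Draw $\sigma$ uniformly. Fix $\mathcal X$ and a point $\mathbf x$ in slab $g$. Each term of $\mathcal F(\mathbf x)$ depends on at most $\kappa=sK$ independent two-valued pairs. Hence $E[\mathcal F(\mathbf x)\mid\mathcal X,\sigma]$ is a polynomial of total degree at most $\kappa$ in $(a_{\sigma(1)},\dots,a_{\sigma(G)})$, with coefficients free of $\sigma$.

Now average over $\sigma$ given $a_{\sigma(g)}=p$. This symmetrizes the polynomial in its other $G-1$ variables, and the coefficient of $p^j$ becomes a symmetric polynomial of degree at most $\kappa-j$ in them. Such a polynomial is a linear combination of products of power sums whose exponents add to at most $\kappa-j$. The $r$-th power sum of the other variables is $\sum_{g'}a_{g'}^r-p^r$. It follows that
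$$E[\mathcal F(\mathbf x)\mid\mathcal X,\ a_{\sigma(g)}=p]=P(p)$$
for a polynomial $P$ of degree at most $\kappa$, depending on $\mathcal X$ and $\mathbf x$. By Jensen's inequality and Lemma 6.1(a),
$$E\Big[\frac{t(a_{\sigma(g)})}{\bar t}\,\big|\mathcal F(\mathbf x)-\theta(a_{\sigma(g)})\big|\ \Big|\ \mathcal X\Big]\ge\sum_i\frac{G_it(p_i)}{G\bar t}|P(p_i)-\theta(p_i)|\ge(1-\varepsilon)\rho^\kappa .$$
Integrating over $\mathbf x$ and $\mathcal X$ bounds the average over $\sigma$ of $E\int|\mathcal F-h|\,d\xi_\sigma$ from below. The Cauchy–Schwarz inequality completes the proof. ∎

The upper bounds need some facts about the trees. For an integer $m_0\ge4k$, stop a tree at the first nodes with at most $m_0$ observations, and call these nodes *blocks*. Write $m_A$ for the number of observations in block $A$ and $J$ for the number of blocks.

**Lemma 6.2.** *Fix $n$ points without coordinate ties and a point $\mathbf x$. The following hold uniformly in these points.*

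*(a) For some $\gamma<1$, the probability that the path to $\mathbf x$ splits at least $i$ nodes with size in $[2^j,2^{j+1})$ is at most $C\gamma^i$.*

*(b) If $n>m_0$, the block containing $\mathbf x$ has size at most $j$ with probability at most $Cj/m_0$. Moreover, $EJ$ and $E\sum_Am_A\mathbb I\{m_A\le\sqrt{m_0}\}$ are at most $Cn/\sqrt{m_0}$.*

*(c) For fixed $m_0$, the expected fraction of observations in blocks whose interior meets a given hyperplane $\{x_l=a\}$ tends to zero as $n\to\infty$.*

*(d) If $n\ge3k-1$, the end-node containing $\mathbf x$ has exactly $K$ observations with probability at least $c$.*

**Proof of Lemma 6.2.** Call a split balanced if $m/4\le r\le3m/4$. Each split is balanced with conditional probability at least $1/2$. Three balanced splits more than halve the node size, which gives (a).

From a node of size $m>m_0$, the path moves to a node of size at most $j$ with probability at most $2j/(m-2k+1)\le4j/m$. Summing over dyadic ranges of $m$ and using (a) gives the first claim of (b). For the others, apply it at each sample point with $j=\sqrt{m_0}$, and note that $J$ is the sum over observations of the reciprocal of their block size.

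For (c), let $Z_i$ be the total size of the nodes at depth $i$ whose interior meets the hyperplane. A balanced split on variable $l$ removes at least a quarter of a node's contribution. So $EZ_i\le n\{1-1/(8d)\}^i$. Blocks at depth less than $i$ hold at most $2^im_0$ observations. The expected fraction is thus at most $\{1-1/(8d)\}^i+2^im_0/n$ for every $i$.

For (d), use (b) to choose a constant $m_0$ such that the block of $\mathbf x$ has size at least $3k-1$ with probability at least $1/2$. If $m/2\le j\le m-k$, one of the choices $r=j$ and $r=m-j$ sends $\mathbf x$ from a node of size $m$ to one of size $j$. This move therefore has probability at least $1/m$. Reduce the size by $k$ repeatedly until it lies in $[3k-1,4k-2]$, and then move to size $K$. These moves have joint probability at least $m_0^{-m_0}$. ∎

**Lemma 6.3.** *For $n\ge2$ independent uniform points in the cube, with probability at least $1-C/n$, every box with at most $K$ points in its interior has volume at most $C\log n/n$.*

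**Proof of Lemma 6.3.** Move each face outward to the nearest sample coordinate or to the boundary. This adds no interior points. There are at most $(n+2)^{2d}$ choices of defining points. Given those points, a box of volume at least $v$ holds at most $K$ of the others with probability at most $2^K\exp\{-(n-2d)v/2\}$. Apply the union bound. ∎

Call a unit at which a cut is made a *pivot*. Suppose the units are independent, and reveal some splits from the root downward, together with the data of their pivots and the side taken by each unit. Given the pivots, the revealed event only requires each other unit to lie in a specified box. Those units therefore remain independent, each with its original law conditioned on its box. A box contains at most $d$ pivots, since each lies on one of its upper faces and there are no ties. We call this the *conditioning property*.

The next lemma shows that no observation keeps a substantial weight in the forest. The same exponent appears for centered forests in Klusowski (2021) and for median forests in Arnould et al. (2023).

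**Lemma 6.4.** *Take $n\ge2$ points in $[0,1]^d$. Suppose at most $d$ of them are fixed, without ties, and the rest are independent and uniform. Let $\mathbf X$ be another independent uniform point. Let $P_i$ be the probability, given all these points, that the end-node of $\mathbf X$ contains point $i$. Then*
$$E\sum_iP_i^2\le C(\log n)^{-(d-1)/2}.$$

**Proof of Lemma 6.4.** Since $\sum_iP_i^2\le K$, we may assume $n$ is large.

*Step 1: a random walk whose law does not depend on the data.* Generate the splits on the path to $\mathbf X$ from i.i.d. pairs $(l_t,Z_t)$, with $Z_t$ uniform on $(0,1)$ and independent of $l_t$. At a node of size $m_t$, use $r_t=k+\lfloor Z_t(m_t-2k+1)\rfloor$. Let $\tau$ be the number of splits on the path.

Rescale side $l_t$ of the current box to $[0,1]$. Let $u_t$ be the position of $\mathbf X$ and $c_t$ the position of the cut. The split multiplies the product of the distances from $\mathbf X$ to the two faces in direction $l_t$ by $\psi(c_t,u_t)$, where
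$$\psi(c,u)=\frac{u-c}{u}\ \text{ for }c<u,\qquad \psi(c,u)=\frac{c-u}{1-u}\ \text{ for }c>u.$$
For every $u\in(0,1)$, the variable $\psi(Z_t,u)$ is uniform. Put $V_t=-\log\psi(Z_t,u_t)$ for $t\le\tau$, and $V_t=-\log Z_t$ afterwards. Given all the points, the pairs $(l_t,V_t)$ are i.i.d., with $V_t$ standard exponential and independent of $l_t$. Let $\mathbf S_t\in\mathbb R^d$ be the walk that starts at zero and adds $V_t$ to coordinate $l_t$ at step $t$.

*Step 2: a bound on its visits.* With $|\cdot|$ the $\ell_1$ norm, we claim that
$$\sum_{t\ge0}E(1+|\mathbf S_t-\mathbf a|)^{-2d}\le C(1+|\mathbf a|)^{-(d-1)/2}\qquad\text{for all }\mathbf a\in\mathbb R^d. \tag{6.1}$$
Run the walk in continuous time at rate $d$. Its coordinates become independent copies of a compound Poisson process $\Gamma$ with rate one and exponential jumps. The expected number of visits to $\mathbf z+[0,1)^d$, for a nonnegative integer vector $\mathbf z$, is
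$$d\int_0^\infty\prod_lP\{\Gamma(y)\in[z_l,z_l+1)\}\,dy .$$
Each factor is at most $C(1+y)^{-1/2}$, because a gamma density of shape $j\ge1$ is bounded by $Cj^{-1/2}$. Each factor also has integral at most $2$, because the positive values visited by $\Gamma$ form a unit rate Poisson process.

Let $z^*=\max_lz_l$. The range $y\ge z^*/4$ contributes at most $C(1+z^*)^{-(d-1)/2}$. For $y<z^*/4$, Markov's inequality gives $P\{\Gamma(y)\ge z^*\}\le e^{y-z^*/2}\le e^{-z^*/4}$. So the expected number of visits is at most $C(1+|\mathbf z|)^{-(d-1)/2}$. Summing over $\mathbf z$ and using $1+|\mathbf a|\le(1+|\mathbf z|)(1+|\mathbf z-\mathbf a|)$ gives (6.1), since $2d-(d-1)/2>d$.

*Step 3: the walk locates the points of the end-node.* Let $\mathbf D_i$ have coordinates $\log\{X_l(1-X_l)\}-2\log|X_l-x_{il}|$. This vector does not depend on the tree. Let $L$ be the end-node of $\mathbf X$ and put $\Delta=\max_{i\in L}|\mathbf D_i-\mathbf S_\tau|$. We show that $E\Delta^{2d}\le C$.

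Put $\epsilon_t=\log\psi(Z_t,u_t)-\log\psi(c_t,u_t)$. For $i\in L$, coordinate $l$ of $\mathbf D_i-\mathbf S_\tau$ equals
$$\sum_{t\le\tau,\ l_t=l}\epsilon_t+\log\frac{u(1-u)}{(u-u')^2},$$
where $u$ and $u'$ are the rescaled $l$-th coordinates of $\mathbf X$ and $\mathbf x_i$ in the end-node. Given the path and the data, $u$ is uniform. The last term therefore has moments bounded uniformly in $u'$.

For $c,z\in[0,1]$,
$$\Big|\log\frac{\psi(z,u)}{\psi(c,u)}\Big|\le\Big|\log\frac{|z-u|}{|c-u|}\Big|+\Big|\log\frac u{1-u}\Big|\,\mathbb I\{u\text{ lies between }c\text{ and }z\}.$$
Raise this to the power $2d$ and integrate over $u$. A change of scale bounds the first term's contribution by $C|c-z|$. The Cauchy–Schwarz inequality bounds the second by $C|c-z|^{1/2}$.

Now condition on the splits before step $t$ and the sides taken, without revealing $\mathbf X$. By the conditioning property, $u_t$ is uniform and independent of $(c_t,Z_t)$. All but at most $2d$ points of the node are independent and uniform in its box. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the conditional mean of $|c_t-r_t/m_t|$ by $Cm_t^{-1/2}$. Also $|r_t/m_t-Z_t|\le k/m_t$. Hence the conditional mean of $|\epsilon_t|^{2d}$ is at most $Cm_t^{-1/4}$.

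Index each split as the $i$-th one with node size in $[2^j,2^{j+1})$. Minkowski's inequality and Lemma 6.2(a) give
$$\Big\|\sum_{t\le\tau}|\epsilon_t|\Big\|_{2d}\le\sum_{i,j\ge1}\big(C2^{-j/4}\gamma^i\big)^{1/(2d)}\le C.$$

*Step 4: conclusion.* Let $E'$ denote expectation given all the points. By the Cauchy–Schwarz inequality and (6.1),
$$\begin{aligned}P_i^2&\le E'\big[\mathbb I\{i\in L\}(1+\Delta)^{2d}\big]\ E'\big[(1+|\mathbf S_\tau-\mathbf D_i|)^{-2d}\big]\\&\le C(1+|\mathbf D_i|)^{-(d-1)/2}\,E'\big[\mathbb I\{i\in L\}(1+\Delta)^{2d}\big].\end{aligned}$$
Outside an event of probability $O(n^{-1/(2d)})$, the conclusion of Lemma 6.3 holds for the uniform points, and $\prod_lX_l(1-X_l)\ge n^{-1/2}$. In that case $P_i>0$ implies $\prod_l|X_l-x_{il}|\le C\log n/n$, and so $|\mathbf D_i|\ge\log n$. Sum over $i$, use $|L|\le K$, and apply Step 3. ∎

**Lemma 6.5.** *Let $d\ge2$ and $M\to\infty$, and assume Conditions 1 through 3. For $m\le K$, let $\varphi_m$ be a symmetric function of $m$ vectors in $[-1,1]^3$ that is affine in each vector. Put*
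$$\varphi^\circ(L,\mathbf x)=\varphi_{|L|}(\zeta_i:i\in L)-\varphi_{|L|}(\eta(\mathbf x),\dots,\eta(\mathbf x)).$$
*Then*
$$E\int\Big|M^{-1}\sum_j\varphi^\circ(L_j(\mathbf x),\mathbf x)\Big|\,dQ(\mathbf x)\to0.$$

**Proof of Lemma 6.5.** Here $C$ may depend on the $\varphi_m$, which are bounded and Lipschitz. Given the sample, the $M$ terms are i.i.d. At a cost of $CM^{-1/2}$, we may replace their average by its conditional mean $\bar\varphi(\mathbf x)$.

*Step 1: reduction to blocks.* Fix $\varepsilon>0$ and a large $m_0$, and grow one tree as far as its blocks. Let $\Theta$ record its shape and its choices $(l,r)$. Given $n$, this record is independent of the data.

For a block $A$, define $\bar\varphi_A$ like $\bar\varphi$, using trees grown from the observations in $A$. Let $q$ be the predictor density under $Q$ and let $\eta_A$ be the $Q$-mean of $\eta$ on $A$. Put
$$\Lambda_A=\frac1{Q(A)}\int_A|\bar\varphi_A|\,dQ,\qquad \omega_A=\frac1{Q(A)}\Big\{\int_A\Big|q-\frac{Q(A)}{\operatorname{vol}A}\Big|\,d\mathbf x+\int_A|\eta-\eta_A|\,dQ\Big\}.$$
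By Jensen's inequality, $E\int|\bar\varphi|\,dQ\le E\sum_AQ(A)\Lambda_A$.

Choose a finite grid, and functions $q'$ and $\eta'$ constant on its cells, with $\int|q-q'|\,d\mathbf x\le\varepsilon/m_0$ and $\int|\eta-\eta'|\,dQ\le\varepsilon/m_0$. Call a block *regular* if its interior lies in one grid cell and $m_A>\sqrt{m_0}$. The $L^1$ distance of a function from its mean is at most twice its distance from any constant. Therefore
$$m_0\sum_{A\text{ regular}}Q(A)\omega_A\le4\varepsilon. \tag{6.2}$$

*Step 2: one block under Poisson sampling.* Let $\mathcal G$ record $n$, $\Theta$, the pivots' data and the block membership of each unit. By the conditioning property, the $\Lambda_A$ are independent given $\mathcal G$.

Take a regular block $A$ and $\mathbf x\in A$, and condition also on the predictor values. Let $P_i$ be the probability that unit $i$ shares the end-node of $\mathbf x$ in a tree grown from $A$. Changing $\zeta_i$ changes $\bar\varphi_A(\mathbf x)$ by at most $CP_i$. By the Efron–Stein inequality, its conditional variance is at most $C\sum_iP_i^2$.

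Because $\varphi_m$ is affine in each argument, the conditional mean is obtained by replacing $\zeta_i$ with $\eta(\mathbf x_i)$ for every non-pivot. The pivots contribute at most $C\sum_{\text{pivots}}P_i\le C(d\sum_iP_i^2)^{1/2}$. So the conditional mean of $|\bar\varphi_A(\mathbf x)|$ is at most
$$C\Big(\sum_iP_i^2\Big)^{1/2}+C\sum_{\text{non-pivots in }A}|\eta(\mathbf x_i)-\eta(\mathbf x)|.$$

Now integrate over $\mathbf x$ and the non-pivots, which are independent draws from $Q(\cdot\mid A)$. The second term contributes at most $Cm_0\omega_A$. In the bounded first term, replacing these draws by uniform ones costs at most $Cm_0\omega_A$ in total variation. Lemma 6.4 then applies after rescaling $A$. We obtain $E[\Lambda_A\mid\mathcal G]\le\Lambda_A^*$, where
$$\Lambda_A^*=C\{(\log m_0)^{-1/4}+\min(1,m_0\omega_A)\}$$
for regular blocks, and $\Lambda_A^*=C$ for the others.

*Step 3: exponential bounds under Poisson sampling.* Write $P^0$ for probability under $p_\nu^0$. Since $\sum_A(m_A/n)^2\le m_0/n$, Hoeffding's inequality gives
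$$P^0\Big\{\sum_A\frac{m_A}n(\Lambda_A-\Lambda_A^*)>\varepsilon\ \Big|\ \mathcal G\Big\}\le\exp(-c\varepsilon^2n/m_0). \tag{6.3}$$

We also use Lemma 1 of Lugosi and Nobel (1996). Consider a family of partitions, each with at most $J$ cells, that divides any $2n$ points in at most $D$ ways. For the empirical measure $Q_n$ of $n$ i.i.d. draws from $Q$, that lemma states
$$P\Big\{\sup\sum_A|Q_n(A)-Q(A)|>\varepsilon\Big\}\le4D\,2^J\exp(-n\varepsilon^2/32),$$
with the supremum over the family.

Take the partitions with the shape and split variables of $\Theta$ and arbitrary cut values. The division of $2n$ points is determined by the $J$ cell counts, so $D\le\binom{2n+J}J$. There is thus a $\delta=\delta(\varepsilon)>0$ such that, whenever $J\le\delta n$,
$$P^0\Big\{\sum_A\Big|Q(A)-\frac{m_A}n\Big|>\varepsilon\ \Big|\ n,\Theta\Big\}\le4\exp(-n\varepsilon^2/64). \tag{6.4}$$

Let $\mathcal B$ be the union of $\{n<n_\nu/2\}$, the event in (6.3), and the event in (6.4) intersected with $\{J\le\delta n\}$. Since $n$ is binomial, $P^0(\mathcal B)\le6\exp(-c'n_\nu)$ for some $c'>0$ depending on $\varepsilon$ and $m_0$.

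*Step 4: transfer to the actual design.* Let $\mathcal K_\nu$ be the relative entropy between the joint laws of the population, the sample and $\Theta$ under the two designs. It equals the left side of Condition 3. The data processing inequality gives
$$P(\mathcal B)\le\frac{\mathcal K_\nu+\log2}{\log\{1/P^0(\mathcal B)\}}\to0 .$$
Outside $\mathcal B$, and when $J\le\delta n$, (6.2) yields
$$\sum_AQ(A)\Lambda_A\le C\varepsilon+\sum_A\frac{m_A}n\Lambda_A^*\le C\Big\{\varepsilon+(\log m_0)^{-1/4}+\sum_{A\text{ not regular}}\frac{m_A}n\Big\}.$$
Lemma 6.2 holds for arbitrary data, and hence under the actual design. Its parts (b) and (c) bound the expectation of the last sum and the probability that $J>\delta n$. Thus
$$\limsup_{\nu\to\infty}E\int|\bar\varphi|\,dQ\le C\{\varepsilon+(\log m_0)^{-1/4}+(1+\delta^{-1})m_0^{-1/2}\}.$$
Let $m_0\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Proposition 3.2.** Let $\mathbf X\sim Q$ be independent of everything else. For a monomial $g$ of degree at most $K$, apply Lemma 6.5 with $\varphi_K$ equal to its U-statistic and $\varphi_m=0$ for $m<K$. By Lemma 6.2(d) and Chebyshev's inequality, the fraction of trees with $|L_j(\mathbf X)|=K$ exceeds $c/2$ with probability tending to one. Dividing by this fraction shows that $\hat g(\mathbf X)-g(\eta(\mathbf X))\to0$ in probability.

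All these quantities are bounded, so $\mathcal F_s^*(\mathbf X)-\Phi(\eta(\mathbf X))\to0$ in mean square. By (2.1), the same holds for $\mathbf X\sim\xi$. Finally, $|\Phi(\eta)-h|\le\rho^{sK}$ by (3.1) and Lemma 6.1(b). ∎

**Proof of Proposition 3.3.** Both $w_i$ and $w_iy_i$ are affine in $\zeta_i$. Apply Lemma 6.5 to the node totals $\sum w_iy_i$ and $\sum w_i$, and subtract $h(\mathbf x)$ times the second from the first. The centering terms cancel by (2.1), leaving
$$E\int\Big|M^{-1}\sum_j\sum_{i\in L_j(\mathbf x)}w_i\{y_i-h(\mathbf x)\}\Big|\,dQ\to0 .$$
When $n\ge1$, the denominator of (3.3) is at least $M$. Also $P(n=0)\to0$, by Step 4 of the preceding lemma. Hence $E\int|\mathcal F^c-h|\,dQ\to0$. The result follows from $|\mathcal F^c-h|\le2$ and $\xi\le RQ$. ∎

**Proof of Proposition 4.1.** Here $h\equiv0$, and the sampled pairs $(y_i,w_i)$ are i.i.d. given the predictors and the trees. Under $Q$, the weight has mean $t=2R/(R+1)$, variance $v=(t-1)(R-t)$, and third central moment $v(R+1-2t)$.

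In a node with $m$ units and mean weight $\bar w$, the Hájek mean equals $\alpha(1/\bar w-1/t)$. By the Cauchy–Schwarz inequality, its expectation is
$$\frac\alpha{t^2}E\frac{(\bar w-t)^2}{\bar w}\ \ge\ \frac\alpha{t^2}\,\frac{\{E(\bar w-t)^2\}^2}{E\{\bar w(\bar w-t)^2\}}=\frac{R-1}{2\{(m-1)t+R+1-t\}}\ \ge\ \beta,$$
where we used $\alpha v/t^2=(R-1)/2$, $1\le t\le2$ and $m\le K$. Thus $E\int\bar\mu\,d\mathbf x\ge\beta P(n\ge1)$. Together with (4.1), this proves (a).

For (b), condition on the predictors and the trees. Each $\int\tilde\mu_j\,d\mathbf x$ is a volume-weighted sum of independent node means in $[-1,1]$, with expectation at least $\beta$. On the event of Lemma 6.3, the squared volumes sum to at most $C\log n/n$ in every tree. Hoeffding's inequality then gives
$$P\Big\{\min_j\int\tilde\mu_j\,d\mathbf x<\beta-\varepsilon\Big\}\le M\exp(-c\varepsilon^2n/\log n).$$
The right side tends to zero in probability, since $n/n_\nu\to1$. For weights free of $\mathbf x$, the integral of $\mathcal F_w$ is at least this minimum. This proves (b).

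For (c), every $\tilde V_j$ lies in $[0,\delta^2]$. Hence
$$|\mathcal F_w-\bar\mu|\le\delta\sum_j|\lambda_j-M^{-1}|\le\delta\Big(\frac{\max_{[0,\delta^2]}g}{\min_{[0,\delta^2]}g}-1\Big),$$
which is at most $\delta\beta/2$ for small $\delta$. Since now $E\int\bar\mu\,d\mathbf x\ge\delta\beta P(n\ge1)$, the claim follows. ∎
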